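# The Price of Convexity in Low-Dose CT: Sharp Efficiency Limits for Separable Data-Fidelity Terms

Claude

*Autonomous unpublished manuscript*

**Abstract—**The SPULTRA method for low-dose CT avoids the bias of post-log reconstruction by using a shifted-Poisson (SP) data-fidelity term, which is nonconvex. This paper determines how much must be lost if that term is replaced by a convex one. We assume monoenergetic Poisson counts with Gaussian electronic noise of standard deviation $\sigma\ge1$, and at least $\sigma$ incident photons per ray. We consider all convex terms that are sums over rays and have unbiased gradients. Their efficiency is measured against the Cramér–Rao bound, in the worst case over system matrices and images. Let the smallest allowed mean count be $\varepsilon\sigma$, and let $t=\sqrt{2\log(1/\varepsilon)}$. As $\varepsilon\to0$, the best efficiency is $(4+o(1))\varepsilon t$ if $t/\sigma\to0$, and $\varepsilon\exp\{(\sqrt2-1+o(1))t/\sigma\}$ if $\sigma$ is fixed. The SP term has efficiency at least $1-1/(2\sigma^2)$ at every dose, so its advantage over these convex terms is unbounded. For $\varepsilon\to\infty$, an explicit convex modification of the SP term has efficiency tending to one.

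**Index Terms—**Low-dose CT, shifted-Poisson model, electronic noise, convex optimization, statistical efficiency, lower bounds.

## I. Introduction

Lowering the tube current of a CT scanner eventually makes the signal on some rays weaker than the electronic noise. At such doses the data-fidelity term strongly affects the bias and variance of the reconstruction, as well as the difficulty of computing it. Ideally, one term would be unbiased, efficient and convex. This section describes how existing terms fall short and what we prove about the best possible one.

### A. Background

Post-log weighted least squares is convex, but it is biased at low counts [2], [3]. Yavuz and Fessler [4] proposed the SP model for randoms-precorrected transmission scans. They showed that it avoids this systematic bias and has lower variance than the ordinary Poisson (OP) model. Ye, Ravishankar, Long and Fessler [1] combined the SP model with a union of learned transforms in SPULTRA. Electronic noise makes their data-fidelity term nonconvex, so they minimize a sequence of quadratic surrogates. The mixed Poisson–Gaussian term of Ding et al. [5] is also nonconvex.

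Removing the bias does not by itself require nonconvexity. If negative measurements are retained, the OP term is convex and has an unbiased gradient. In the monoenergetic case, this gradient is the monotone operator used by Lou et al. [6], who prove recovery guarantees that allow electronic noise. However, the OP term gives starved rays too much weight. These works analyze particular terms and leave open whether some other convex term can match the SP term.

The closest statistical work that we know is by Feng et al. [7], who find the optimal convex loss for linear regression with identically distributed errors. There one noise distribution determines the answer, and convexity costs nothing for log-concave noise. The obstruction in CT is different. One loss must weight a ray correctly at every count it might receive, and the cost persists when the noise is nearly Gaussian. Other recent work gives a barrier for convex losses in planted linear regression [8] and studies quadratic surrogates for linear Poisson imaging [9].

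### B. Contributions

Under the model of Section II, we find the best worst-case efficiency of separable, convex, unbiased terms in two limits where the smallest count is far below $\sigma$. We obtain the leading constant in the first limit and the constant in the exponent in the second.

The impossibility proof allows a different, possibly nonsmooth, loss for each ray, chosen with knowledge of the system matrix. The matching constructions use one loss for all rays and all system matrices. We also convexify the SP term at almost no cost when all mean counts are a few times $\sigma$ or more.

A short argument adapted from Kagan [10] shows that even the exact likelihood can improve on the asymptotic SP variance by at most 2% at $\sigma=5$, the value used in [1]. Thus the SP term leaves almost no room for improvement in variance, and under photon starvation it cannot be made convex within this class without a large loss.

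### C. Organization

Section II defines efficiency. Section III constructs three convex terms, and Section IV states the main theorem. Section V gives the extremal phantom and numerical bounds. Section VI concludes. The proofs are in the supplementary materials that follow the references.

## II. Problem Formulation

Let $\mathbf A$ be a nonnegative system matrix of full column rank. The measurements are independent, with
$$y_i\sim \mathrm{Poisson}(\lambda_i)+\mathcal N(0,\sigma^2),\qquad \lambda_i=I_0e^{-[\mathbf{Ax}]_i}.$$
Throughout, $I_0\ge\sigma\ge1$. For a count floor $a\in(0,I_0)$, the image set is
$$\mathcal X=\{\mathbf x\ge0:\ \lambda_i\ge a\text{ for all }i\}.$$
We write
$$\varepsilon=a/\sigma,\qquad t=\sqrt{2\log(1/\varepsilon)}\ \ (\varepsilon<1),\qquad s^2=\lambda+\sigma^2,\qquad w=w(\lambda)=\lambda/s^2 .$$

A generic measurement is $Y=N+Z$, with Poisson part $N$ and Gaussian part $Z$. It has density $p_\lambda$, distribution function $G_\lambda$ and expectation $\mathbb E_\lambda$. Put $R_\lambda(y)=p_\lambda(y-1)/p_\lambda(y)$. Then $\partial_\lambda\log p_\lambda=R_\lambda-1$, so the Fisher information about the line integral is $J(\lambda)=\lambda^2\,\mathrm{Var}_\lambda R_\lambda$.

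We consider separable data-fidelity terms
$$\mathsf L(\mathbf x)=\sum_i h_i(y_i,[\mathbf{Ax}]_i).$$
The *slope* $\psi_i(y,\lambda)$ is the derivative, or a chosen subgradient, of $h_i(y,l)$ in $l$ at $l=\log(I_0/\lambda)$. We assume that it is measurable and has a finite second moment under $p_\lambda$.

The term is *convex* if every $h_i(y,\cdot)$ is convex, that is, if every $\psi_i(y,\cdot)$ is nonincreasing on $[a,I_0]$. It is *unbiased* if $\mathbb E_{\mathbf x}\nabla\mathsf L(\mathbf x)=\mathbf 0$ for all $\mathbf x\in\mathcal X$. This says that the true image is a stationary point of the mean cost.

Define
$$c_i(\lambda)=\lambda\,\mathrm{Cov}_\lambda(\psi_i,R_\lambda)=\lambda\,\mathbb E_\lambda[\psi_i(Y+1,\lambda)-\psi_i(Y,\lambda)],\qquad v_i(\lambda)=\mathrm{Var}_\lambda\,\psi_i(Y,\lambda),$$
$$\mathbf H=\mathbf A^T\mathrm{diag}\{c_i(\lambda_i)\}\mathbf A,\quad \mathbf V=\mathbf A^T\mathrm{diag}\{v_i(\lambda_i)\}\mathbf A,\quad \mathbf F=\mathbf A^T\mathrm{diag}\{J(\lambda_i)\}\mathbf A .$$
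Under the usual regularity conditions, $\mathbf H$ is the Hessian of the mean cost. The matrix $\mathbf H^{-1}\mathbf V\mathbf H^{-1}$ is then the normalized asymptotic covariance of the reconstruction from repeated scans [11], [12], and $\mathbf F^{-1}$ is the Cramér–Rao bound.

The *efficiency* $\mathrm{eff}(\mathsf L,\mathbf x)$ is the largest $\eta$ with
$$\eta\,\mathbf H^{-1}\mathbf V\mathbf H^{-1}\preceq\mathbf F^{-1},\qquad\text{equivalently}\qquad \eta\mathbf V\preceq\mathbf H\mathbf F^{-1}\mathbf H. \tag{1}$$
It is zero if $\mathbf H$ is not positive definite. Its reciprocal is the factor by which the number of scans must grow to match the Cramér–Rao bound for every linear feature of the image. Our goal is to determine
$$\eta^*=\inf_{\mathbf A}\ \sup_{\mathsf L\text{ convex, unbiased}}\ \inf_{\mathbf x\in\mathcal X}\ \mathrm{eff}(\mathsf L,\mathbf x). \tag{P0}$$

The SP loss of [1], without beam hardening or clipping of the data, is $s^2-(y+\sigma^2)\log s^2$. Its slope is $\psi^{\rm SP}=w(\lambda)(y-\lambda)$. The OP slope is $y-\lambda$.

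## III. Convex Data-Fidelity Design

All three designs have the form
$$\psi(y,\lambda)=\tilde\psi(y,\lambda)-\mu(\lambda)+\kappa(y-\lambda),\qquad \mu(\lambda)=\mathbb E_\lambda\tilde\psi(Y,\lambda), \tag{2}$$
with $\tilde\psi$ nonincreasing in $\lambda$. Such a term is unbiased. It is convex if $\mu(\lambda)+\kappa\lambda$ is nondecreasing, which we verify for each design in the supplement. The function $\mu$ has one argument and can be tabulated in advance.

### A. Convexified SP Design

For $\varepsilon\ge1$, we continue the SP loss along its tangent beyond its inflection point:
$$\tilde\psi=\begin{cases}w(\lambda)(y-\lambda), & \sigma^2(y+\sigma^2)\le s^4,\\[2pt] \big(\sqrt{y+\sigma^2}-\sigma\big)^2, & \text{otherwise,}\end{cases}\qquad \kappa=\frac{w(a)\,e^{-\varepsilon^2/2}}{e\,\varepsilon^2}. \tag{3}$$
Subtracting $\mu$ removes the resulting bias, and the small OP component preserves convexity.

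### B. Lower-Tail Design

For small $\varepsilon$, we weight the darkest rays almost twice as heavily as the SP term does. Brighter rays receive extra weight through a kink at a low quantile of the measurement, as in quantile regression [13].

Fix $\delta\in(0,1/4)$, and let $\Phi$ be the standard normal distribution function. Set
$$\alpha=\Phi(-(1-\delta)t),\qquad \kappa=2(1-\delta)w(a),\qquad \kappa'=(1-\delta)\kappa,\qquad a_1=8a/\delta,$$
$$m(\lambda)=\kappa'\min\{(\lambda-a_1)_+,\ 4t\sigma\sqrt\lambda\}.$$
Let $q(\lambda)$ be the $\alpha$-quantile of $p_\lambda$, which increases strictly to infinity. Define $g=0$ on $(-\infty,q(a)]$ and $g(q(\lambda))=m(\lambda)/\alpha$ for $\lambda\ge a$. The design is
$$\tilde\psi=-g(y)\,\mathbf 1\{y\le q(\lambda)\}. \tag{4}$$

### C. Upper-Tail Design

When $\sigma$ is fixed and $a$ is extremely small, it is better to exploit the Poisson upper tail, which is heavier than the Gaussian one. For $\gamma>\sqrt2$, set $y_0=\gamma\sigma t$ and $\lambda_0=e^{-\gamma t/\sigma}$. The design is
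$$\tilde\psi=\omega\,(y-\max\{y_0,\lambda\})_+,\qquad \omega=w(\lambda_0)/2,\qquad \kappa=w(a)/2. \tag{5}$$

## IV. Efficiency Analysis

The benchmark is the SP term. Section VII-A shows that, for every $\mathbf A$ and every $\mathbf x\in\mathcal X$, its efficiency is at least
$$\eta_{\rm SP}=1-\frac1{2(a+\sigma^2)}. \tag{6}$$
Convex terms behave differently.

**Theorem 1.** *Assume the model of Section II. The following statements hold uniformly in $I_0$.*

*(i) If $\varepsilon\ge1$, then*
$$\eta^*\ge 1-\Big(\frac1{\sqrt{2(a+\sigma^2)}}+\varepsilon^{-3}e^{-\varepsilon^2/4}\Big)^2 .$$

*(ii) If $\varepsilon\to0$ and $t/\sigma\to0$, then*
$$\eta^*=(4+o(1))\,\varepsilon\sqrt{2\log(1/\varepsilon)} .$$

*(iii) If $\sigma$ is fixed and $\varepsilon\to0$, then*
$$\eta^*=\varepsilon\exp\Big\{\big(\sqrt2-1+o(1)\big)\frac{\sqrt{2\log(1/\varepsilon)}}{\sigma}\Big\}.$$

*(iv) There are absolute constants $C,\varepsilon_0>0$ such that, for all $\sigma\ge1$ and $\varepsilon\le\varepsilon_0$,*
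$$C^{-1}\varepsilon t\,e^{-t/\sigma}\le\eta^*\le C\varepsilon t\,e^{2t/\sigma}.$$

*The lower bounds are achieved, for all system matrices at once, by design (3) in (i), design (4) in (ii) and (iv), and design (5) in (iii), with suitable $\delta$ and $\gamma$.*

By (iv), convexity multiplies the required number of scans by $(\sigma/a)^{1+o(1)}$ in the worst case as $a/\sigma\to0$. By (i), this factor tends to one as $a/\sigma\to\infty$. The transition therefore occurs at counts of order $\sigma$, where non-positive measurements become common. For large $\sigma$ this is far below $\sigma^2$, the count at which the two noise variances are equal.

The reason for the loss is as follows. A convex loss can only lower its slope as the count rises. If the slope fluctuates little when a ray is starved, unbiasedness leaves little room to lower it, and the loss remains insensitive when that ray is bright. If it fluctuates strongly, the starved rays add too much noise to the image.

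## V. Examples

### A. Window Phantom

All upper bounds on $\eta^*$ come from one geometry. It has a central voxel $x_0$ and $n+1$ shield voxels $x_1,\dots,x_{n+1}$ on a half circle around it. Main ray $j$ measures $x_0+x_j$. In addition, $K$ side rays perpendicular to the half circle measure each $x_j$ alone.

Given $\lambda\in(a,I_0)$, fix $x_0=\frac12\log(I_0/\lambda)$. In the *closed image*, the shield values give every main ray the count $a$. In *window image* $j$, the value $x_j$ is lowered so that main ray $j$ has count $\lambda$. All these images belong to $\mathcal X$. For a given convex term, we put the window on the ray whose slope has the least variance when starved.

The proof also works with any starved count slightly above $a$, so the loss is not caused by the boundary of $\mathcal X$.

### B. Numerical Bounds

Table I lists proved bounds at $\sigma=5$, used in [1], and at $\sigma=100$, the largest noise level in [5]. In the last row, every convex unbiased term needs more than four times as many scans as the SP term on some window image. In the other rows, design (3) is nearly as good as the SP term and much better than the OP term. Section VIII gives the calculations.

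**Table I. Worst-case efficiency.**

| $\sigma$ | $a$ | $I_0$ | OP term | Best convex term | SP term |
|---|---|---|---|---|---|
| 5 | 10 | 2000 | $\le0.70$ | $\ge0.97$ | $\ge0.985$ |
| 100 | 200 | 5000 | $\le0.21$ | $\ge0.997$ | $\ge0.9999$ |
| 100 | 1 | 5000 | $\le0.0012$ | $\le0.242$ | $\ge0.9999$ |

## VI. Conclusions

Among separable unbiased data-fidelity terms, nonconvexity is necessary for uniform efficiency when mean counts can fall far below the electronic noise level. We determined the resulting loss sharply in two limits. When all counts are well above that level, an explicit convex term nearly matches the SP term.

The impossibility result is a worst-case statement about asymptotic covariance, and its phantom has many more starved main rays than bright ones. It does not cover terms that couple rays, such as those using sinogram filtering or weights from an earlier reconstruction. Nor does it cover the trade of bias for variance through strong regularization. The size of the loss for clinical anatomy remains open, as does the extension of the designs to beam hardening.

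---

# Supplementary Materials

## VII. Proof of the Efficiency Theorem

Parts 1–3 prove the lower bounds on $\eta^*$, and Parts 4 and 5 prove the upper bounds. We write $\|\cdot\|$ for the $L^2$ norm, $\mathrm{sd}$ for standard deviation, and $J_0(\lambda)=\lambda^2/s^2=\lambda w$.

### A. Preliminaries

Put $e_x=\exp(xZ/\sigma^2-x^2/(2\sigma^2))$. Shifting the Gaussian density gives
$$\mathbb E_\lambda[e_x\mid Y=y]=p_\lambda(y-x)/p_\lambda(y),\qquad \mathbb E[e_xe_{x'}]=e^{xx'/\sigma^2}. \tag{7}$$
The Stein identities for the Poisson and Gaussian laws give
$$\mathbb E_\lambda[(Y-\lambda)f(Y)]=\lambda\,\mathbb E_\lambda[f(Y+1)-f(Y)]+\sigma^2\,\mathbb E_\lambda f'(Y). \tag{8}$$
We use this for Lipschitz $f$ and for $f=\mathbf 1\{y\le q\}$, where $\mathbb E_\lambda f'$ means $-p_\lambda(q)$.

If $\lambda e^\theta\le1$, then
$$p_\lambda(y)\le\frac{e^{1+\theta^2\sigma^2/2-\theta y}}{\sqrt{2\pi}\,\sigma},\qquad\text{and, for }\theta\ge0,\qquad \mathbb P_\lambda(Y>y)\le e^{1+\theta^2\sigma^2/2-\theta y}. \tag{9}$$
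Both use $\mathbb Ee^{\theta N}\le e$. The first follows from $-z^2/(2\sigma^2)\le\theta^2\sigma^2/2-\theta z$, and the second from Markov's inequality.

**Lemma 1.** $J_0(\lambda)\le J(\lambda)\le\lambda^2/(s^2-\tfrac12)$.

*Proof.* The first inequality is Cauchy–Schwarz applied to $\mathrm{Cov}_\lambda(Y,R_\lambda)=1$. For the second we use the argument behind the discrete Stam inequality [10]. We have
$$R_\lambda-1=\mathbb E[N/\lambda-1\mid Y]=\mathbb E[e_1-1\mid Y].$$
The two variables being conditioned are independent and centered, with variances $1/\lambda$ and $e^{1/\sigma^2}-1$. Conditioning their convex combination of least variance gives
$$1/\mathrm{Var}_\lambda R_\lambda\ge\lambda+(e^{1/\sigma^2}-1)^{-1}\ge\lambda+\sigma^2-\tfrac12.\qquad\square$$

**Lemma 2.** *Suppose that all rays use one slope, and that $2c-v\ge\eta J$ on $[a,I_0]$ for some $\eta>0$. Then the efficiency is at least $\eta$ for all $\mathbf A$ and $\mathbf x\in\mathcal X$.*

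*Proof.* We have $2\mathbf H\succeq\mathbf V+\eta\mathbf F\succ0$. Expanding $(\mathbf H-\eta\mathbf F)\mathbf F^{-1}(\mathbf H-\eta\mathbf F)\succeq0$ gives $\mathbf H\mathbf F^{-1}\mathbf H\succeq2\eta\mathbf H-\eta^2\mathbf F\succeq\eta\mathbf V$. $\square$

Define $Q=(2c-v)/J_0$. Lemmas 1 and 2 imply
$$\mathrm{eff}\ge\eta_{\rm SP}\inf_{\lambda\ge a}Q(\lambda) \tag{10}$$
whenever the infimum is positive. The SP slope has $c=v=J_0$, which proves (6).

**Lemma 3.** *For real $q$, let $r=1-G_\lambda(q-1)/G_\lambda(q)$. Then*
$$s^2\log\frac1{1-r}\ge\mathbb E_\lambda[\lambda-Y\mid Y\le q]-\frac12 .$$

*Proof.* Write $G=G_\lambda$ and $\tau=-\log(1-r)\ge r$. By (8), the conditional expectation equals $\lambda r+\sigma^2p_\lambda(q)/G(q)$.

Convolution preserves log-concavity of nonnegative sequences without internal zeros (see [14]; infinite sequences follow by truncation). Hence
$$j\mapsto G(q+j)=\sum_n\mathbb P(N=n)\,\Phi\big((q+j-n)/\sigma\big)$$
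is log-concave on the integers, and $\tau\ge\log G(q+1)-\log G(q)$.

Next, $e^{y^2/(2\sigma^2)}G(y)$ is a constant multiple of $\int e^{yz/\sigma^2-z^2/(2\sigma^2)}\mathbb P(N\le z)\,dz$, so it is log-convex. Thus $(\log G)''\ge-\sigma^{-2}$, and
$$\tau\ge p_\lambda(q)/G(q)-1/(2\sigma^2).$$
The conditional expectation is therefore at most $\lambda\tau+\sigma^2\tau+\frac12$. $\square$

### B. Proof of Theorem 1 – Part 1

This part proves (i) for design (3). Let
$$d=d(\lambda)=w/w'=\lambda s^2/\sigma^2,\qquad X=(y-\lambda-d)_+.$$
The second case of (3) is exactly $X>0$. The two expressions agree at the junction, and $\partial_\lambda\psi^{\rm SP}=w'(y-\lambda-d)$. Hence $\tilde\psi$ is nonincreasing in $\lambda$.

The difference $D=\tilde\psi-\psi^{\rm SP}$ vanishes when $X=0$. Otherwise,
$$D=\frac{(\sigma\sqrt{y+\sigma^2}-s^2)^2}{s^2}=\frac{\sigma^4X^2}{s^2(\sigma\sqrt{y+\sigma^2}+s^2)^2}\le\frac{\sigma^4X^2}{4s^6}. \tag{11}$$
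It is nondecreasing in $y$, and $\partial_\lambda D=-w'X$.

*1) Moments of $X$.* Put $z=\lambda/\sigma^2$ and $\theta=\log(1+z)\ge w$. Then
$$\log\mathbb E_\lambda e^{\theta(Y-\lambda-d)}\le s^2(e^\theta-1-\theta)-\theta d=-s^2\{(1+z)\log(1+z)-z\}\le-\frac{\lambda^2}{2\sigma^2},$$
because the expression in braces is at least $z^2/(2(1+z))$. Since $x_+^k\le(k/(e\theta))^ke^{\theta x}$,
$$\mathbb E_\lambda X^k\le\big(k/(ew)\big)^ke^{-\lambda^2/(2\sigma^2)}. \tag{12}$$

*2) Convexity.* We have $\mu=\mathbb E_\lambda D$ and $w(a)d(a)=\varepsilon^2$. For $\lambda\ge a$, (12) gives
$$\mu'=-w'\,\mathbb E_\lambda X+\mathbb E_\lambda[D(Y+1)-D(Y)]\ge-\frac{e^{-\lambda^2/(2\sigma^2)}}{e\,d(\lambda)}\ge-\kappa .$$

*3) Efficiency.* By (11) and (12) with $k=4$,
$$\|D\|\le4e^{-2}\varepsilon^{-3}e^{-\varepsilon^2/4}\sqrt{J_0}.$$
Also, $\kappa s\le e^{-1}\varepsilon^{-2}e^{-\varepsilon^2/2}\sqrt{J_0}$. Since $\varepsilon e^{-\varepsilon^2/4}\le1$ and $4e^{-2}+e^{-1}<1$,
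$$\|\psi-\psi^{\rm SP}\|\le\varepsilon^{-3}e^{-\varepsilon^2/4}\sqrt J .$$

Every centered slope satisfies $2c-v=J-\|\psi-\lambda(R_\lambda-1)\|^2$. For $\psi^{\rm SP}$, this squared norm is $J-J_0\le J/(2s^2)$ by Lemma 1. The triangle inequality and Lemma 2 now give (i).

### C. Proof of Theorem 1 – Part 2

This part proves the lower bounds in (ii) and (iv) using design (4). Fix $\delta$. Every requirement below that $\varepsilon$ be small is uniform in $\sigma\ge1$.

*1) Convexity.* The function $m$ is nondecreasing and $\kappa'$-Lipschitz, because its second branch is active only when $\lambda\ge16t^2\sigma^2$.

Let $q_u(\lambda)$ be the $u$-quantile of $p_\lambda$. Since $\partial_\lambda G_\lambda(y)=G_\lambda(y-1)-G_\lambda(y)$, we have $\partial_\lambda q_u=\nu_\lambda(q_u)$, where
$$\nu_\lambda(y)=\frac{G_\lambda(y)-G_\lambda(y-1)}{p_\lambda(y)}=\int_0^1\mathbb E_\lambda[e_x\mid Y=y]\,dx .$$
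Given $Y=y$, the law of $N$ is an exponential family in $\log\lambda$, so it increases stochastically with $\lambda$. The variable $e_x$ decreases in $N$, because $Z=y-N$. Hence $\nu_\lambda(y)$ is nonincreasing in $\lambda$.

Put $M=-\mu=\int_0^\alpha g(q_u(\lambda))\,du$. If $u\le\alpha$ and $y=q_u(\lambda)>q(a)$, then $y=q(\bar\lambda)$ for some $\bar\lambda\le\lambda$. Thus, almost everywhere on this range,
$$\partial_\lambda\, g(q_u(\lambda))=\frac{m'(\bar\lambda)}{\alpha}\,\frac{\nu_\lambda(y)}{\nu_{\bar\lambda}(y)}\le\frac{\kappa'}{\alpha}.$$
Elsewhere $g$ vanishes. So $M'\le\kappa'<\kappa$, and the design is convex.

*2) Sensitivity and variance.* Let $r=1-G_\lambda(q(\lambda)-1)/\alpha$. Differentiating $M=\int_{q(a)}^{q(\lambda)}g\,p_\lambda\,dy$ gives
$$M'=mr-\mathrm{Cov}_\lambda(\tilde\psi,R_\lambda).$$
Also, $0\le g\le m(\lambda)/\alpha$ on $\{y\le q(\lambda)\}$. Consequently,
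$$c=\lambda(\kappa-M'+mr)\ge\lambda(\delta\kappa+mr),\qquad v\le2\kappa^2s^2+2m^2/\alpha. \tag{13}$$

For any event $E$ of probability at least $\alpha$,
$$\mathbb E[\lambda-Y\mid Y\le q(\lambda)]\ge\mathbb E[\lambda-Y\mid E].$$
Take $E=\{Z\le-(1-\delta)t\sigma\}$. For small $\varepsilon$, Lemma 3 and the concavity of $1-e^{-x}$ give
$$r\ge r_0\sigma^2/s^2,\qquad r_0=1-e^{-(1-2\delta)t/\sigma}\le t/\sigma. \tag{14}$$
If $\lambda\ge16t^2\sigma^2$, we can also take $E=\{N\le\lambda-\sqrt\lambda\}$. Its probability exceeds $\alpha$ for small $\varepsilon$ by the central limit theorem. Lemma 3 then gives
$$r\ge1-e^{-1/(2s)}\ge1/(4s). \tag{15}$$

*3) Efficiency.* For $a\le\lambda\le a_1$, the slope is $\kappa(y-\lambda)$. Hence $Q=2z-z^2$ with
$$z=\kappa/w\in[(1-\delta)\delta/4,\ 2(1-\delta)].$$
On this range $Q$ exceeds a positive constant depending only on $\delta$.

Now let $\lambda>a_1$. Using (14) on the first branch of $m$ and (15) on the second,
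$$mr/w\ge\kappa'r_0\sigma^2(1-a_1/\lambda)\ge\kappa'r_0\sigma^2-\kappa r_0a_1/w .$$
Splitting at $\lambda=16t^2\sigma^2$ and using $\kappa\sigma\le2\varepsilon$ gives $m^2s^2/\lambda^2\le4\varepsilon^2(1+16t^2)$. Substitution in (13) yields
$$Q\ge\frac{2\kappa}{w}\Big(\delta-\frac\kappa w-r_0a_1\Big)+2\kappa'r_0\sigma^2-\frac{8\varepsilon^2(1+16t^2)}{\alpha}.$$

For small $\varepsilon$ we have $a_1\le\sigma^2$, so $\kappa/w\le4a/a_1=\delta/2$. We also have $r_0a_1\le8\varepsilon t/\delta\le\delta/2$. The first term is therefore nonnegative. The last term is $o(\varepsilon)$, because $\alpha=\varepsilon^{(1-\delta)^2+o(1)}$.

Finally, $r_0\ge(1-2\delta)(1-e^{-t/\sigma})$ and
$$\varepsilon(1-e^{-t})\le a(1-e^{-t/\sigma})\le\varepsilon t.$$
By (10),
$$\eta^*\ge\eta_{\rm SP}\,\big\{4(1-\delta)^2(1-2\delta)-o(1)\big\}\,a\,(1-e^{-t/\sigma}).$$

In (ii), $\sigma\to\infty$ and $a(1-e^{-t/\sigma})\sim\varepsilon t$, so letting $\delta\to0$ gives the lower bound. For (iv), fix $\delta=1/8$ and use $\eta_{\rm SP}\ge1/2$ and $1-e^{-x}\ge xe^{-x}$.

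### D. Proof of Theorem 1 – Part 3

This part proves the lower bound in (iii) using design (5). Fix $\sigma$ and $0<\beta<\sqrt2-1$. Since $2\sqrt2\beta-\beta^2<1$, we can choose $\gamma>\sqrt2$ with $2\beta\gamma-\beta^2<1$. Put $\lambda_1=e^{-\beta t/\sigma}$. For small $\varepsilon$, we have $a<\lambda_0<\lambda_1<y_0$.

Let $z=\max\{y_0,\lambda\}$ and $T(y)=(y-z)_+$. The mean $\mathbb E_\lambda T$ is nondecreasing for $\lambda\le y_0$ by stochastic ordering. It is nondecreasing for $\lambda\ge y_0$ by Jensen's inequality, since raising $\lambda$ adds an independent centered variable to $Y-\lambda$. The design is therefore convex.

Put $D=\mathbb E_\lambda[T(Y+1)-T(Y)]$. Then $\mathbb P_\lambda(Y>z)\le D\le\mathbb P_\lambda(Y>z-1)$. By (8),
$$\mathbb E_\lambda T^2\le\mathbb E_\lambda[(Y-\lambda)T]\le s^2D.$$
Hence $c=\lambda(\kappa+\omega D)$ and $v\le2s^2(\kappa^2+\omega^2D)$. Since $\kappa/w\le1/2$,
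$$Q\ge\frac\kappa w+2D\,\frac\omega w\Big(1-\frac\omega w\Big).$$

*1) Counts up to $\lambda_1$.* If $\lambda\le\lambda_0$, then (9) with $\theta=\gamma t/\sigma$ gives $D\le\varepsilon^{\gamma^2+o(1)}=o(w(a)^2)$. The negative part of the second term is then $o(\kappa/w)$. If $\lambda\ge\lambda_0$, the second term is nonnegative. So on $[a,\lambda_1]$,
$$Q\ge\frac{\kappa}{2w(\lambda_1)}\ge\frac a{4\lambda_1}.$$

*2) Counts above $\lambda_1$.* Here $Q\ge\omega D$, and $\omega=\varepsilon^{o(1)}$. For $\lambda\le y_0$, take $j=\lceil(\gamma-\beta)\sigma t\rceil$. Since $\log j!=o(t^2)$,
$$D\ge\mathbb P_{\lambda_1}(Y>y_0)\ge e^{-\lambda_1}\frac{\lambda_1^j}{j!}\,\Phi(-\beta t)=\varepsilon^{2\beta\gamma-\beta^2+o(1)}.$$
For $\lambda\ge y_0$, the central limit theorem gives $D\ge\mathbb P_\lambda(Y>\lambda)\ge1/4$. In both cases $Q$ eventually exceeds $a/(4\lambda_1)=\varepsilon^{1+o(1)}$.

By (10), $\eta^*\ge ae^{\beta t/\sigma}/8$ for small $\varepsilon$. Letting $\beta\uparrow\sqrt2-1$ proves the lower bound.

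### E. Proof of Theorem 1 – Part 4

This part bounds every convex unbiased term on the window phantom.

**Lemma 4.** *Let $a<\lambda<I_0$, and let $U\ge0$ be a function of $y$. Suppose that $C_0,C_1$ are positive numbers with*
$$C_0\ge\lambda\,\mathrm{sd}_a(Up_\lambda/p_a),\qquad C_1\ge\lambda\,\mathrm{sd}_\lambda(R_\lambda-U).$$
*Then, for every integer $n\ge1$,*
$$\eta^*\le\frac{\big(\sqrt{nJ(a)}+C_0/\sqrt n\big)^2+C_1^2}{nJ(a)+J(\lambda)}. \tag{16}$$
*In particular,*
$$\eta^*\le\frac{4C_0\sqrt{J(a)}+J(a)+C_1^2}{J(\lambda)}. \tag{17}$$

*Proof.* Take any convex unbiased term for the geometry of Section V-A. All ray indices below refer to main rays. Choose $j$ to minimize $v_j(a)$, and let $W=\sum_{i\ne j}v_i(a)$. Then $v_j(a)\le W/n$.

*1) The window ray.* The central component of $\mathbb E\nabla\mathsf L$ vanishes at both the closed image and window image $j$. Subtracting the two equations shows that
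$$\mathbb E_a\psi_j(Y,a)=\mathbb E_\lambda\psi_j(Y,\lambda).$$
Let $f_a$ and $f_\lambda$ be these two slopes minus their common mean. Convexity gives $f_\lambda\le f_a$. Since $U\ge0$,
$$c_j(\lambda)/\lambda=\mathbb E_\lambda[f_\lambda R_\lambda]\le\mathbb E_a[f_a\,Up_\lambda/p_a]+\mathbb E_\lambda[f_\lambda(R_\lambda-U)].$$
By Cauchy–Schwarz,
$$c_j(\lambda)\le C_0\sqrt{W/n}+C_1\sqrt{v_j(\lambda)}.$$

*2) The central voxel.* At window image $j$,
$$V_{00}=W+v_j(\lambda),\qquad F_{00}=nJ(a)+J(\lambda).$$
Every ray satisfies $c_i^2\le Jv_i$, so $\sum_{i\ne j}c_i(a)\le\sqrt{nJ(a)W}$. Therefore
$$H_{00}\le\big(\sqrt{nJ(a)}+C_0/\sqrt n\big)\sqrt W+C_1\sqrt{v_j(\lambda)}.$$
We may assume that $\mathbf H\succ0$, since the efficiency is zero otherwise. Then $H_{00}$ and $V_{00}$ are positive. By Cauchy–Schwarz, $H_{00}^2/(F_{00}V_{00})$ is at most the right side of (16).

*3) The shield voxels.* The side rays add to $\mathbf F$ a diagonal matrix proportional to $K$. Its central entry is zero and its other diagonal entries are positive. Let $\mathbf e_0$ be the central coordinate vector. Block inversion shows that
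$$\mathbf F^{-1}\to\mathbf e_0\mathbf e_0^T/F_{00}\qquad(K\to\infty).$$
Let $\rho_K\to0$ be the largest operator norm of the difference over the $n+1$ window images. It does not depend on $\mathsf L$. Moreover,
$$|\mathbf H\mathbf e_0|^2=\Big(\sum_ic_i\Big)^2+\sum_ic_i^2\le2F_{00}V_{00}.$$
Testing (1) on $\mathbf e_0$ gives
$$\mathrm{eff}\le\frac{H_{00}^2}{F_{00}V_{00}}+2\rho_KF_{00}.$$
Letting $K\to\infty$ proves (16). Taking $n=\lceil C_0/\sqrt{J(a)}\,\rceil$ proves (17). $\square$

The next lemma supplies a choice of $U$. It truncates the photon count, because $p_\lambda/p_a$ can have a very large second moment.

**Lemma 5.** *Let $\lambda=a+\Delta$, $P\sim\mathrm{Poisson}(\Delta)$ and $\zeta\sim\mathcal N(0,1)$. For $u\ge0$ and an integer $k\ge\Delta$, put*
$$\theta=\frac{k+2}{\sigma^2},\qquad \tau=\frac u\sigma+\frac1{2\sigma^2},\qquad r=1-e^{-\tau}.$$
*Then Lemma 4 applies with*
$$C_0=\frac\lambda\sigma(1+r\Delta e^\theta)\,e^{\theta+\Delta(e^\theta-1)},\qquad C_1=\frac\lambda\sigma\|(\zeta-u)_+\|+\lambda\sqrt{2\,\mathbb P(P\ge k)} .$$

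*Proof.* Represent a measurement at count $\lambda$ as a measurement at count $a$ plus an independent $P$. With $\pi_j=\mathbb P(P=j)$, we have $p_\lambda(y)=\sum_j\pi_jp_a(y-j)$. Let $\tilde p$ be this sum restricted to $j\le k+1$, and choose
$$U(y)=\big(\tilde p(y-1)-e^{-\tau}\tilde p(y)\big)_+\big/\,p_\lambda(y).$$

*1) The constant $C_0$.* By (7), $Up_\lambda/p_a$ is the positive part of
$$\mathbb E_a\Big[\sum_{j\le k+1}\pi_j(e_{j+1}-e_j+re_j)\ \Big|\ Y\Big].$$
Neither conditioning nor taking the positive part increases variance. For $0\le x\le j+1\le k+2$, (7) gives
$$\|\partial_xe_x\|^2=\sigma^{-2}(1+x^2/\sigma^2)e^{x^2/\sigma^2}\le\sigma^{-2}e^{2\theta(j+1)} .$$
Since $e_0=1$, integration in $x$ gives
$$\mathrm{sd}(e_{j+1}-e_j+re_j)\le\sigma^{-1}(1+rj)e^{\theta(j+1)}.$$
Multiplying the right side by $\pi_j$ and summing over all $j\ge0$ yields $C_0/\lambda$.

*2) The constant $C_1$.* Let $U_\infty=(R_\lambda-e^{-\tau})_+$. Then
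$$\mathrm{sd}_\lambda(R_\lambda-U)\le\|(e^{-\tau}-R_\lambda)_+\|+\|U_\infty-U\| .$$
Writing $Z=-\sigma\zeta$, we have
$$e^{-\tau}-e_1=e^{-\tau}\big(1-e^{-(\zeta-u)/\sigma}\big)\le(\zeta-u)_+/\sigma.$$
By (7) and Jensen's inequality, the first norm is at most $\|(\zeta-u)_+\|/\sigma$.

For the second norm, use $\pi_{j-1}=\pi_jj/\Delta$ and $k\ge\Delta$. Both $(p_\lambda-\tilde p)(y-1)$ and $e^{-\tau}(p_\lambda-\tilde p)(y)$ lie between zero and $\sum_{j\ge k+2}\pi_j(j/\Delta)p_a(y-j)$. Hence
$$|U_\infty-U|\le\mathbb E_\lambda\big[(P/\Delta)\mathbf 1\{P\ge k+2\}\mid Y\big].$$
It follows that
$$\|U_\infty-U\|^2\le2\Delta^{-2}\,\mathbb E\big[P(P-1)\mathbf 1\{P\ge k+2\}\big]=2\,\mathbb P(P\ge k).\qquad\square$$

### F. Proof of Theorem 1 – Part 5

This part evaluates (17). Every choice below has $a<\lambda<\sigma\le I_0$ for small $\varepsilon$. In the first two cases we use Lemma 5 with $u=t$, together with
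$$\|(\zeta-t)_+\|^2\le e^{-t^2/2}=\varepsilon,\qquad \mathbb P(P\ge k)\le e^{-\Delta}(e\Delta/k)^k .$$

*1) Upper bound in (ii).* Let
$$B=\min\{t,\sigma/t\}^{1/2}\to\infty,\qquad \Delta=B\sigma/t,\qquad k=\lceil e^2\Delta+t^2+2\log\sigma\rceil .$$
Then $\mathbb P(P\ge k)\le e^{-k}\le\varepsilon^2/\sigma^2$, so $C_1^2=O(\varepsilon\lambda^2/\sigma^2)$. Also, $\Delta\to\infty$ and
$$\theta\Delta=O\Big(\frac{B^2}{t^2}+\frac{Bt}\sigma+\frac{B\log\sigma}{t\sigma}\Big)\to0.$$
Since $r\Delta\sim B$ and $\lambda/\sigma\sim B/t$, we get $C_0\sim B^2/t$. Lemma 1 gives $J(a)\sim\varepsilon^2$ and $J(\lambda)\sim B^2/t^2$. Therefore
$$\eta^*\le(4+o(1))\varepsilon t+O(\varepsilon^2t^2)+O(\varepsilon)=(4+o(1))\varepsilon t .$$

*2) Upper bound in (iv).* Assume $t\ge9$. Take $k=\lceil\sigma t\rceil$ and $\Delta=1/(e^\theta-1)$. Then
$$t/\sigma\le\theta\le t/\sigma+3/\sigma^2,\qquad \Delta\le\sigma/t,\qquad \Delta e^\theta=1+\Delta.$$
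It follows that
$$e\Delta/k\le e^{1-\theta}(t^{-1}+t^{-2})\le e^{-1-\theta},\qquad \mathbb P(P\ge k)\le e^{-\sigma t-t^2}\le\varepsilon^2/\sigma^2 .$$
Thus $C_1^2=O(\varepsilon\lambda^2/\sigma^2)$. Also, $r\Delta e^\theta\le1+\tau\Delta\le3$, so $C_0\le4e^{1+\theta}\lambda/\sigma$.

Lemma 1 gives $J(a)\le2\varepsilon^2$ and $J(\lambda)\ge\lambda^2/(2\sigma^2)$. Using $\varepsilon\sigma/\lambda\le1$ and $\sigma/\lambda\le\sigma\theta e^\theta\le(t+3)e^\theta$, we obtain
$$\eta^*=O(\varepsilon e^\theta\sigma/\lambda+\varepsilon)=O(\varepsilon t\,e^{2t/\sigma}),$$
with absolute constants.

*3) Upper bound in (iii).* Fix $\sigma$ and $\sqrt2-1<\beta<1$. Constants may now depend on both. In Lemma 4, take
$$\lambda=e^{-\beta t/\sigma},\qquad U=R_\lambda\,\mathbf 1\{y\le\sqrt2\,\sigma t\}.$$
Let $\varphi_\sigma$ be the density of $Z$. Since $p_a\ge e^{-a}\varphi_\sigma$,
$$\mathrm{Var}_a(Up_\lambda/p_a)\le e^a\int_{-\infty}^{\sqrt2\sigma t}\frac{p_\lambda(y-1)^2}{\varphi_\sigma(y)}\,dy .$$

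For $y\le\beta\sigma t$, (9) with $\theta=(y-1)/\sigma^2$ gives $p_\lambda(y-1)\le e\,\varphi_\sigma(y-1)$. This range contributes $O(1)$.

For $y=z\sigma t$ with $\beta\le z\le\sqrt2$, use (9) with $\theta=\beta t/\sigma$. The integrand is at most
$$\exp\{t^2(z^2/2-2\beta z+\beta^2)+O(t)\}.$$
The quadratic has roots $(2\pm\sqrt2)\beta$, and $(2+\sqrt2)\beta>\sqrt2$. It is therefore negative on all of $[\beta,\sqrt2]$, and this range contributes $o(1)$. We may take $C_0=O(\lambda)$.

By (9),
$$\mathbb P_\lambda(Y>\sqrt2\sigma t)\le e\,\varepsilon^{2\sqrt2\beta-\beta^2},$$
and this exponent exceeds one. By (7), each positive integer moment of $R_\lambda$ is bounded by the same moment of $e_1$. Hölder's inequality with a sufficiently high moment gives $\|R_\lambda-U\|^2=O(\varepsilon)$. We may take $C_1^2=O(\lambda^2\varepsilon)$.

Finally, $J(a)=O(\varepsilon^2)$ and $J(\lambda)\ge\lambda^2/(2\sigma^2)$. Inequality (17) gives
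$$\eta^*=O(\varepsilon/\lambda)=O(\varepsilon e^{\beta t/\sigma}).$$
Letting $\beta\downarrow\sqrt2-1$ completes the proof of Theorem 1. $\blacksquare$

## VIII. Calculations for Table I

The SP column is (6). The first two entries for the best convex term are Theorem 1(i) at $\varepsilon=2$.

For the third entry, apply Lemma 5 with $\sigma=100$, $a=1$, $\Delta=39$, $k=88$ and $u=1.5$. Then
$$\theta=0.009,\qquad r\le0.01505,\qquad \|(\zeta-u)_+\|^2<0.0229,\qquad \mathbb P(P\ge88)<2\times10^{-10}.$$
These give $C_0<0.915$ and $C_1<0.062$. Lemma 1 gives $1/10001\le J(1)\le10^{-4}$ and $J(40)\ge1600/10040$. With $n=91$, the numerator of (16) is below $0.0405$ and the denominator exceeds $0.168$. Hence $\eta^*<0.242$.

For the OP column, take one voxel crossed by rays with intersection lengths $A_i$, and put $b_i=A_i^2(\lambda_i+\sigma^2)$. The OP slope has $c=\lambda$ and $v=s^2$. Since $J\ge J_0$, its efficiency is at most
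$$\frac{\big(\sum_ib_iw(\lambda_i)\big)^2}{\sum_ib_i\,\sum_ib_iw(\lambda_i)^2}.$$
Use two groups of rays, one with count $a$ and one with count approaching $I_0$. Choose their sizes so that their contributions to $\sum_ib_iw(\lambda_i)$ become equal. The ratio tends to the Kantorovich value
$$\frac{4\,w(a)\,w(I_0)}{\big(w(a)+w(I_0)\big)^2},$$
which gives the three entries.
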